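# Evaporation Limits Barrier Reduction in Softmin Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarm methods for non-convex optimization aim to cross energy barriers faster than Langevin dynamics. We determine how much the Softmin Energy dynamics of Saviozzi, Agazzi, Carlei and Romito can gain on a double well in $\mathbb R^d$, $d\ge2$. Our main result is an explicit formula for the small-noise exponent of the typical time that $n$ particles need to improve on a local minimum. It shows that the barrier $f^*$ is never reduced by more than a factor $e$, and that this constant is sharp. It also shows that for $\beta f^*\ge1.28$ the exponent is $nf^*$, that is, $n$ times the Langevin exponent. The cause is evaporation: repelled particles leave for infinity one at a time, and each loss deepens the well for the rest. The lower bound $f^*/e$ holds for the expected time even when $\beta$ is tuned to the noise, and the $n$-fold slowdown extends to landscapes with many wells.

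## 1 Introduction

On a non-convex objective, gradient descent stops at the first local minimum it meets. Noise of intensity $\sigma$ lets it move on, but a barrier of height $f^*$ then takes a time of order $e^{f^*/\sigma}$ to cross [2]. A fixed number of independent copies does no better on this scale. The appeal of interacting particles is that they may lower the exponent itself.

Saviozzi, Agazzi, Carlei and Romito [1] proposed an interaction with this aim. For $f:\mathbb R^d\to\mathbb R$ and $\mathbf x=(x_1,\dots,x_n)$, they consider

$$
d\mathbf x_t=-n\nabla J_\beta(\mathbf x_t)\,dt+\sqrt{2\sigma}\,dB_t,\qquad
J_\beta(\mathbf x)=\frac{\sum_i f(x_i)e^{-\beta f(x_i)}}{\sum_i e^{-\beta f(x_i)}}. \tag{1}
$$

A particle whose value exceeds $J_\beta+1/\beta$ performs gradient ascent, which helps it out of a well. Theorem 3.1 of [1] bounds the exponent of the expected transition time by

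$$
\overline V_\beta=\max\Big\{\frac{n}{2(n-1)\beta},\ \frac\beta2\Big(f^*-\frac1\beta\Big)_+^2\Big\}.
$$

The authors infer an exponential acceleration for $\beta f^*<2+\sqrt3$, and ask for the sharp exponent.

The answer depends on where a particle goes after it leaves the well. The energy $J_\beta$ is not confining, even when $f$ is. An ejected particle must climb in energy to enter another well, whereas on a double well it can move to infinity at no cost.

### 1.1 Contribution

**Exact Transition Exponent.** Start the swarm at the higher minimum of a double well, and let $\tau$ be the first time that any particle finds a lower value. For all but $n-1$ values of $\beta$, we prove that $\sigma\log\tau$ converges in probability to

$$
\Gamma=\frac{nf^*}{1+(\kappa-1)e^{\beta f^*}},\qquad
\kappa=\max\big\{1\le k\le n:\ (k-1)(\beta f^*-1)e^{\beta f^*}\le1\big\}. \tag{2}
$$

Here $\kappa$ is the number of particles that do not evaporate (Theorem 3.1).

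**Sharp Limit on Barrier Reduction.** The infimum of $\Gamma/f^*$ over $n$ and $\beta$ is $1/e$. Any acceleration requires $\beta f^*<n/(n-1)$, so for large swarms the threshold $2+\sqrt3$ must be replaced by $1$ (Corollary 3.2). Letting $\beta$ depend on $\sigma$ does not bring the exponent of $\mathbb E\tau$ below $f^*/e$ (Theorem 3.4).

**Slowdown on General Landscapes.** On Morse landscapes whose superlevel set above the starting value is connected, a large $\beta$ forces an exponent of at least $nf^*$ (Theorem 3.5). By contrast, the log-sum-exp energy, which has no repulsion, crosses a double well with exponent at most $2/\beta$ (Proposition 3.6).

### 1.2 Related work

**Softmin Energy.** The closest work is [1]. Its appendix already computes the height of the pass through which the first particle is ejected, called $b_n$ below. We follow the swarm through the later ejections. The comparison with log-sum-exp has a precedent in reinforcement learning, where Asadi and Littman [3] proposed it as a better behaved substitute for the Boltzmann average.

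**Repulsive interactions and non-confining potentials.** Chaudru de Raynal et al. [4] prove that repulsion can lower the exit cost of a nonlinear diffusion. Their Section 1.4 observes, with a two-state example, that leakage of mass may slow the remaining particles. Formula (2) quantifies an effect of this kind for a finite swarm. Bao [5] bounds the acceleration available to interacting searchers in a different regime, with fixed noise and $n\to\infty$. Defaveri et al. [6] study a single particle in a potential that is flat at infinity.

**Small-noise estimates.** We use the quasipotential and the repeated-trials argument of Freidlin and Wentzell [2]. Aleksian and Villeneuve [7] show that exit estimates around a single attractor survive small time-dependent perturbations. We need a variant that allows a continuum of critical points, and prove it from Schilder's theorem.

### 1.3 Structure of the paper

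Section 2 describes the energy of a swarm that has lost particles. Section 3 states the hitting-time results, and Section 4 applies them to two benchmarks. The longer proofs are in Appendix A.

## 2 Gradient Flow dynamics of a depleted swarm

Throughout, $d\ge2$, $n\ge2$, and $f\in C^3(\mathbb R^d)$ is Morse and coercive. We assume that, for some constants $R_0,C,p$,

$$
\langle x,\nabla f(x)\rangle>0\ \text{ for }|x|\ge R_0,\qquad |\nabla f|\le C(1+|f|)^p. \tag{3}
$$

Let $x_{\min}$ be a local minimum with $f(x_{\min})=0>\inf f$. The *barrier* $f^*$ is the largest level such that the component $W$ of $\{f<f^*\}$ containing $x_{\min}$ has no other critical point. Thus $f\ge0$ on $W$, and $W$ lies in the basin of attraction of $x_{\min}$. For $h<f^*$, the set $W_h=\{x\in W:f(x)\le h\}$ is compact. We write $\bar x$ for a configuration with all particles at $x_{\min}$.

If $n-k$ particles are sent to infinity, $nJ_\beta$ converges to $U_k(x_1,\dots,x_k)=G_k(f(x_1),\dots,f(x_k))$, where

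$$
G_k(s)=n\sum_{i\le k}w_is_i,\qquad w_i=\frac{e^{-\beta s_i}}{\sum_{j\le k}e^{-\beta s_j}},\qquad
\partial_iG_k=nw_i\big[1-\beta(s_i-G_k/n)\big]. \tag{4}
$$

The factor $n$ is now shared among $k$ particles. If one particle is at level $r$ and the others are at $x_{\min}$, the energy is

$$
u_k(r)=\frac{nr}{1+(k-1)e^{\beta r}}.
$$

The derivative $u_k'$ has the sign of $1-(k-1)(\beta r-1)e^{\beta r}$. For $k\ge2$, let $y_k>1$ solve $(k-1)(y_k-1)e^{y_k}=1$, and put

$$
\rho_k=y_k/\beta,\qquad b_k=u_k(\rho_k)=n(\rho_k-1/\beta).
$$

Then $u_k'>0$ below $\rho_k$ and $u_k'<0$ above it. With $\rho_1=\infty$ we have $\rho_n<\dots<\rho_2<\rho_1$, and $y_2=1.2784\ldots$. In this notation, (2) reads

$$
\kappa=\max\{k\le n:f^*\le\rho_k\},\qquad \Gamma=u_\kappa(f^*).
$$

**Lemma 2.1.** *Let $s\in[0,\infty)^k$ and $i\le k$.*

- *(i) $G_k(s)\ge u_k(s_i)$, with equality only if $s_j=0$ for all $j\ne i$.*
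- *(ii) If $s_i<\rho_k$, then $\partial_iG_k(s)>0$.*
- *(iii) If $k\ge2$ and $s_i>\rho_k+(G_k(s)-b_k)/n$, then $\partial_iG_k(s)<0$.*

### 2.1 Stationary points of the reduced energy

When $\rho_k<f^*$, the cheapest way out of consensus ejects exactly one particle.

**Lemma 2.2.**

- *(i) If $h<\min(\rho_k,f^*)$, the gradient flow of $U_k$ started in $W_h^k$ stays there and converges to $\bar x$.*
- *(ii) Suppose $\rho_k<f^*$. For small $\delta>0$, let $K_\delta=\{\mathbf x\in W_{\rho_k+\delta}^k:U_k\le b_k+\delta\}$. There is $\omega(\delta)\to0$ such that, if $\mathbf x\in K_\delta$ and $f(x_i)\ge\rho_k$, then $f(x_j)\le\omega(\delta)$ for all $j\ne i$.*
- *(iii) For small $\delta$, the critical points of $U_k$ in $K_\delta$ are $\bar x$ and the passes, meaning the configurations with one particle on $W\cap\{f=\rho_k\}$ and the others at $x_{\min}$.*

Both lemmas are proved in Appendix A.1.

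## 3 Hitting Times

Start (1) at $\bar x$, keep $n$ fixed, and define

$$
\tau=\inf\{t\ge0:\ \min_i f(x_i(t))<0\}.
$$

A single particle suffices to stop this clock, and it need not reach the global minimum. By convention, $\tau=\infty$ if the solution explodes first.

### 3.1 Transition times on a double well

We call $f$ a *double well* if it has exactly three critical points: $x_{\min}$, a global minimum, and an index-one saddle $x^*$ whose two descending gradient lines end at these two minima. Then $f^*=f(x^*)$, and Langevin dynamics has exponent $f^*$.

**Theorem 3.1.** *Let $f$ be a double well, let $\beta>0$, and define $\Gamma$ by (2). For every $\eta>0$,*

$$
\lim_{\sigma\downarrow0}\mathbb P\big(\tau\ge e^{(\Gamma-\eta)/\sigma}\big)=1 .
$$

*If $\beta f^*\notin\{y_2,\dots,y_n\}$, then $\sigma\log\tau\to\Gamma$ in probability.*

The full proof is in Appendix A.2. It has three steps.

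- **Ejection.** While $k>\kappa$ particles remain, the pass level $\rho_k$ lies below the saddle. One particle crosses it within a time of order $e^{b_k/\sigma}$, and then ascends $f$.
- **Evaporation.** That particle leaves a large ball, and does not return on the relevant exponential time scale. This holds even in the plane, where Brownian motion is recurrent.
- **Crossing.** With $\kappa$ particles left, the saddle is cheaper than the pass. Crossing it costs $u_\kappa(f^*)$, which exceeds every earlier $b_k$.

**Corollary 3.2.** *Put $c_n=n(1-1/y_n)$.*

- *(i) $\Gamma\ge n(f^*-1/\beta)$. In particular, $\Gamma<f^*$ requires $\beta f^*<n/(n-1)$.*
- *(ii) $\Gamma=nf^*$ whenever $\beta f^*>y_2$.*
- *(iii) $\min_\beta\Gamma=c_nf^*$, and this value is approached as $\beta f^*\uparrow y_n$. Moreover,*
$$
\frac1e<\frac{n}{2+(n-1)e}<c_n<\frac{n}{1+(n-1)e},\qquad\text{so that }\ c_n\to\frac1e .
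$$

*Proof.* By (4), the inequality $u_\kappa'(f^*)\ge0$ is equivalent to (i). In case (ii) we have $\kappa=1$.

For $y=\beta f^*\le y_n$, the ratio $\Gamma/f^*=n/(1+(n-1)e^y)$ decreases to $c_n$. For $y>y_n$, part (i) gives $\Gamma/f^*>c_n$. Finally, with $w=y_n-1$, the equation defining $y_n$ gives
$$(n-1)(e^{y_n}-e)=\frac{1-e^{-w}}{w}\in(0,1).$$
Substituting this in $c_n=n/(1+(n-1)e^{y_n})$ proves the bounds. ∎

**Remark 3.3 (Comparison with $\overline V_\beta$).** The proof shows that, with probability tending to one, some particle stays in $W$ throughout $[0,e^{(\Gamma-\eta)/\sigma}]$. By exchangeability, a given particle does so with probability at least $1/n-o(1)$. Its expected exit time from the basin therefore has exponent at least $\Gamma$. At $\beta f^*=2$ we have $\Gamma=nf^*$ and $\overline V_\beta\le f^*/2$, so the conclusion of [1, Theorem 3.1] fails there for every $n$.

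That theorem assumes that the relevant exit points are isolated, non-degenerate saddles. By Lemma 2.2, the passes form manifolds of dimension $d-1$ whenever $\beta f^*>y_n$. If the assumption refers to these passes, it excludes this whole range for $d\ge2$, and our result shows that it cannot be dropped.

### 3.2 Tuned parameters and general landscapes

Since $b_k\to0$ as $\beta\to\infty$, one might hope to escape Theorem 3.1 by letting $\beta$ grow as $\sigma$ shrinks. This does not help in expectation.

**Theorem 3.4.** *For every double well and every $n\ge2$,*

$$
\liminf_{\sigma\downarrow0}\ \sigma\log\inf_{\beta>0}\mathbb E\tau\ \ge\ c_nf^*>\frac{f^*}{e}.
$$

On a general landscape, local maxima of $f$ can trap an ascending particle. For large $\beta$ these traps are too shallow to prevent evaporation. Let $m$ be the number of local maxima in $\{f>0\}$. Let $\ell$ be the smaller of $f^*$ and the least positive critical value of $f$.

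**Theorem 3.5.** *Suppose that $\{f>0\}$ is connected, that $\beta\ell>1$, and that*

$$
(m+1)\,\beta\ell\,e^{-\beta\ell}\le y_2-1=0.2784\ldots \tag{5}
$$

*Then, for every $n\ge2$ and $\eta>0$, $\ \mathbb P(\tau\ge e^{(nf^*-\eta)/\sigma})\to1$ as $\sigma\downarrow0$.*

Condition (5) does not involve $n$. Once it holds, the exponent grows at least linearly with the size of the swarm.

In [1], $J_\beta$ is preferred to $F_\beta=-\beta^{-1}\log\sum_ie^{-\beta f(x_i)}$ because its drift can change sign. On a double well, the energy without the sign change is the one that caps the barrier.

**Proposition 3.6.** *Let $f$ be a double well, and replace $J_\beta$ by $F_\beta$ in (1). Then, in probability,*

$$
\sigma\log\tau\longrightarrow-\frac n\beta\log\Big(1-\frac{1-e^{-\beta f^*}}{n}\Big)\le\frac{n}{(n-1)\beta}.
$$

These three results are proved in Appendix A.2.

## 4 Benchmark Landscapes

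**Double well.** A tilted quartic double well in the first coordinate, plus the sum of the squares of the others, satisfies our assumptions in every dimension $d\ge2$. For the swarm size $n=100$ used in [1], formula (2) gives the following values.

| $\beta f^*$ | 0.5 | 1 | 1.02 | 1.1 | 1.2 | $\ge1.28$ |
|---|---|---|---|---|---|---|
| $\kappa$ | 100 | 100 | 19 | 4 | 2 | 1 |
| $\Gamma/f^*$ | 0.609 | 0.370 | 1.96 | 9.99 | 23.1 | 100 |

The best choice is $\beta f^*\approx1.004$. Overshooting it by one percent already makes the swarm exponentially slower than Langevin dynamics.

**Quadruple well.** The planar benchmark of [1] is $x^4+y^4-a(x^2+y^2)-xy$. For $a>1$, its critical points are:

- two global minima;
- two suboptimal minima, of value $-(2a-1)^2/8$;
- four saddles, given by $x^2+y^2=a/2$ and $xy=-1/4$, of value $1/8-a^2/4$;
- one local maximum, at the origin.

Shift the suboptimal value to zero. Then $\ell=f^*=(a-1)^2/4$ and $m=1$. The set $\{f>0\}$ is the complement of two topological discs and two points, so it is connected. Condition (5) holds when $\beta f^*\ge3.2$.

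With the parameters $\beta=10$ and $n=100$ of [1], the exponent on $\mathbb R^2$ is therefore at least $100f^*$ for every $a\ge2.14$. The corresponding experiments in [1] use $\sigma=1$ and a bounded box, so they do not conflict with this statement.

## 5 Conclusion

On a double well in $\mathbb R^d$, $d\ge2$, the Softmin interaction divides the barrier by at most $e$, and approaching this gain requires knowing the barrier. A slightly larger $\beta$ depletes the swarm and multiplies the barrier by $n$. In particular, no guarantee for (1) that covers all coercive Morse functions can give an exponent below $f^*/e$.

### 5.1 Limitations and Future Works

Our upper bounds hold in probability. For $\mathbb E\tau$ we prove only lower bounds, and rare additional losses of particles may make its exponent larger than $\Gamma$. At the $n-1$ exceptional values of $\beta$, and in Theorem 3.5, we also prove only the lower bound.

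The analysis keeps $n$ fixed and $\beta$ constant in time. It does not cover annealing schedules, bounded domains or $d=1$.

## A Technical Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Put $c=u_k(s_i)/n\ge0$. Then $(s_i-c)e^{-\beta s_i}=(k-1)c$. For $j\ne i$ we have $(s_j-c)e^{-\beta s_j}\ge-c$, strictly if $s_j>0$. Summing gives $\sum_j(s_j-c)e^{-\beta s_j}\ge0$, which proves (i).

By (i), the bracket in (4) is at least $1-\beta(s_i-u_k(s_i)/n)$. This has the sign of $u_k'(s_i)$, which proves (ii).

Part (iii) follows from (4) and the identity $G_k/n+1/\beta=\rho_k+(G_k-b_k)/n$. ∎

**Proof of Lemma 2.2.** On $W_h^k$, each $\partial_iG_k$ is bounded below by a positive constant. Each particle therefore follows a time change of gradient descent on $f$, which proves (i).

If (ii) failed, compactness would give a limit configuration with $f(x_i)=\rho_k$, $U_k\le b_k$, and $f(x_j)>0$ for some $j\ne i$. This contradicts Lemma 2.1(i).

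At a critical point in $K_\delta$, every particle below level $\rho_k$ is at $x_{\min}$, by Lemma 2.1(ii). By part (ii), at most one particle is at or above that level. For such a particle $\nabla f(x_i)\ne0$, so criticality means $u_k'(f(x_i))=0$. This proves (iii). ∎

### A.2 Proofs of Section 3

#### Perturbed gradient diffusions

Lost particles still exert a small force on the rest. To allow for it, let $V\in C^2(\mathbb R^N)$, and call $X$ an *$\varepsilon$-diffusion for $V$* if

$$
dX_t=(-\nabla V(X_t)+e_t)\,dt+\sqrt{2\sigma}\,dB_t,
$$

with $e$ progressively measurable and $|e_t|\le\varepsilon$. We only follow such processes inside fixed compact sets. A process that has this form up to a stopping time is continued afterwards with $e=0$.

An event holds *with high probability* (w.h.p.) if, for some $c>0$, its probability is at least $1-e^{-c/\sigma}$ for all small $\varepsilon$ and $\sigma$. The bound must be uniform over $e$ and the stated starting points, so it can be applied conditionally at stopping times.

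The action of a path $\phi$ on $[0,T]$ is $I(\phi)=\frac14\int_0^T|\dot\phi+\nabla V(\phi)|^2dt$. Let $Q(x,y)$ be its infimum over paths from $x$ to $y$ of any duration. Then $Q$ satisfies the triangle inequality and is locally $O(|x-y|)$, so it is continuous. It vanishes when $y$ lies in the closure of the forward gradient trajectory of $x$. Reversing paths gives

$$
Q(y,x)=Q(x,y)+V(x)-V(y). \tag{6}
$$

We use the lower bound in Schilder's theorem [8, Theorem 5.2.3]: if $\xi(0)=0$, $\dot\xi\in L^2[0,T]$ and $\delta>0$, then

$$
\liminf_{\sigma\downarrow0}\sigma\log\mathbb P\Big(\sup_{t\le T}|\sqrt{2\sigma}B_t-\xi(t)|<\delta\Big)\ge-\frac14\int_0^T|\dot\xi|^2dt. \tag{7}
$$

**Lemma A.1.** *Let $X_0$ lie in a compact set $E$, and let $O\subset O'$ be open.*

- *(i) If the gradient flow from each point of $E$ reaches $O$ without leaving $O'$, then w.h.p. so does $X$, within a bounded time.*
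- *(ii) Suppose that from each point of $E$ some path of action less than $A$ reaches $O$ without leaving $O'$. Then, for small $\varepsilon$ and $\sigma$, so does $X$, within a bounded time, with probability at least $e^{-A/\sigma}$.*

*Proof.* Given such a path $\phi$, put $\xi(t)=\int_0^t(\dot\phi+\nabla V(\phi))$. On the event in (7), Grönwall's inequality gives

$$
\sup_{t\le T}|X_t-\phi(t)|\le C_\phi\big(|X_0-\phi(0)|+\delta+\varepsilon T\big),
$$

provided the right side is less than one. If it is small enough, $X$ stays in $O'$ and $X_T\in O$. By compactness, finitely many paths suffice for all of $E$. Now (ii) follows from (7). In case (i) we have $\xi=0$, and the Gaussian tail bound applies. ∎

**Lemma A.2.** *Let $K$ be compact, with $V\ge0$ on $K$, and let $Z$ be the set of critical points of $V$ in $K$. Put $\zeta=\inf\{t:X_t\notin K\}$ and $q(x)=\inf_{y\notin K}Q(x,y)$. Let $X_0\in K$, $V(X_0)\le H$ and $\eta>0$.*

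- *(i) If $V+q\le H$ on $Z$, then w.h.p. $\zeta\le e^{(H+\eta)/\sigma}$ and $V(X_t)<H+\eta$ for all $t\le\zeta$.*
- *(ii) If $V=0$ on $Z$, then w.h.p. $V(X_t)<H+\eta$ for all $t\le\zeta\wedge e^{H/\sigma}$.*

*Proof.* Put $\gamma=\eta/4$. Around each $x\in K$, choose a closed ball $N_x$ on which $q<q(x)+\gamma$ and $V<V(x)+\gamma$. By Lemma A.1(ii), a process in $N_x$ leaves $K$ within some time $T_x$ with probability at least $e^{-(q(x)+\gamma)/\sigma}$. Consider successive visits to $N_x$ that are at least $T_x$ apart. The number of these before $\zeta$ is dominated by a geometric variable, so

$$
\mathbb E\int_0^\zeta\mathbf 1\{X_t\in N_x\}\,dt\le T_x\,e^{(q(x)+\gamma)/\sigma}. \tag{8}
$$

In case (i), the flow from any $x\in K$ either leaves $K$ or accumulates on $Z$. Hence $q\le H$ on $K$. Covering $K$ by finitely many balls gives $\mathbb E\zeta\le Ce^{(H+\gamma)/\sigma}$, and Markov's inequality bounds $\zeta$.

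To control the energy, choose $\theta\in(0,1)$ with $\theta(H+\eta)>H+3\gamma$. By Itô's formula, $e^{\theta V(X_t)/\sigma}$ has drift

$$
\frac\theta\sigma e^{\theta V/\sigma}\big[-(1-\theta)|\nabla V|^2+\langle e_t,\nabla V\rangle+\sigma\Delta V\big].
$$

Cover $Z$ by the interiors of finitely many balls $N_z$ with $z\in Z$. On the rest of $K$, $|\nabla V|$ is bounded below, so the drift is negative for small $\varepsilon$ and $\sigma$. On $N_z$ the drift is at most $C\sigma^{-1}e^{(V(z)+\gamma)/\sigma}$.

The expected time spent in $N_z$ is bounded by (8) in case (i), and by $e^{H/\sigma}$ in case (ii). In both cases, optional stopping bounds the probability of reaching level $H+\eta$ by

$$
C\sigma^{-1}e^{(H+2\gamma-\theta(H+\eta))/\sigma}\le C\sigma^{-1}e^{-\gamma/\sigma}. \qquad ∎
$$

#### Loss of one particle

**Lemma A.3.** *Suppose that $\{f>0\}$ is connected, and let $0<h<\ell$. Then $O=\{f>h\}$ is connected. If also $h>\rho_k$, and $Q$ is the quasipotential of $g=u_k\circ f$, then for every $R$,*

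$$
q(x):=\inf_{|y|>R}Q(x,y)\le m\,u_k(h)\qquad\text{for all }x\in O .
$$

*Proof.* Join two points of $O$ by a path in $\{f>0\}$, and transport it along the vector field $\nabla f/(1+|\nabla f|)$. There is no critical value in $(0,h]$, so after a finite time the path lies in $O$. Its endpoints move within $O$. Hence $O$ is connected.

If $h>\rho_k$, the gradient flow of $g$ on $O$ is a time change of gradient ascent on $f$. A trajectory either reaches $\{|y|>R\}$ or converges to a critical point. If that point is not a local maximum of $f$, we can continue at zero cost along its unstable manifold. The value of $f$ increases each time, so this procedure terminates.

Let $z_1,\dots,z_m$ be the local maxima in $O$. We have shown that $O$ is covered by the nonempty, relatively closed sets

$$
C_0=\{x\in O:q(x)=0\},\qquad C_i=\{x\in O:Q(x,z_i)=0\}.
$$

Since $O$ is connected, so is the intersection graph of these sets. If $x\in C_i\cap C_j$ and $i\ge1$, then (6) gives $Q(z_i,x)=g(x)-g(z_i)\le u_k(h)$. Therefore $q(z_i)\le u_k(h)+q(z_j)$, where $q(z_0)$ is read as $0$. Every set is at most $m$ steps from $C_0$, and $q\le q(z_i)$ on $C_i$. ∎

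**Lemma A.4.** *Suppose that $\{f>0\}$ is connected, that $k\ge2$, and that*

$$
\rho_k<\ell,\qquad (m+1)u_k(\ell)<b_k. \tag{9}
$$

*Let $h_0<\rho_k$, $\eta>0$ and $\overline W\subset\{|x|<R\}$. For an $\varepsilon$-diffusion for $U_k$ started in $W_{h_0}^k$, the following holds w.h.p. At a stopping time $T\le e^{(b_k+\eta)/\sigma}$, one particle has norm $R$ and the others lie in $W_{\rho_k}$. Up to time $T$, that particle stays in $\{f\ge0,\ |x|\le R\}$ and the others stay in $W$.*

*Proof.* Choose $h\in(\rho_k,\ell)$ and $H,v$ with $(m+1)u_k(h)<H<v<b_k$. Then take $\delta\in(0,h-\rho_k)$ small.

*Step 1: crossing the pass.* By Lemmas 2.2(i) and A.1(i), the process reaches $K_\delta\cap\{U_k<b_k\}$ in bounded time, without leaving $W^k$.

Let $z$ be a pass. If its raised particle is moved slightly up, the flow leaves $K_\delta$, so $q(z)=0$. If it is moved slightly down, the flow converges to $\bar x$, so $Q(\bar x,z)=b_k$ by (6). By Lemma 2.2(iii), $U_k+q\le b_k$ at all critical points in $K_\delta$.

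Lemma A.2(i) now shows that the process leaves $K_\delta$ within time $e^{(b_k+\eta/2)/\sigma}$, with energy below $b_k+\delta$. At that time some particle, say the first, has value $\rho_k+\delta$. The others have values at most $\omega(\delta)$.

*Step 2: ascent.* Run the gradient flow from such a configuration. The energy stays at most $b_k+\delta$, and $\delta>\delta/n$. By Lemma 2.1(iii), $f(x_1)$ increases, at a rate bounded below, until it reaches $h$. By Lemma 2.1(ii), the other values do not increase.

The energy is then $u_k(h)+O(\omega(\delta))$, which is less than $H$ for small $\delta$. By Lemma A.1(i), the process also reaches, inside $W^k$, a configuration with $U_k<H$ and $f(x_1)>\rho_k>f(x_j)$ for all $j\ge2$.

*Step 3: escape.* Let

$$
K=\{f(x_1)\ge\rho_k,\ \ |x_1|\le R,\ \ x_2,\dots,x_k\in W_{\rho_k},\ \ U_k\le v\}.
$$

Since $v<b_k$, Lemma 2.1(i) shows that no configuration in $K$ has a particle at level $\rho_k$. Thus $K$ can only be left through $|x_1|=R$ or $U_k=v$.

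By Lemma 2.1(ii) and (iii), the critical points in $K$ have the form $(z,x_{\min},\dots,x_{\min})$ with $\nabla f(z)=0$. In particular $f(z)\ge\ell>h$. A path that moves only the first particle from such a point has the same action for $U_k$ as for $u_k\circ f$. Lemma A.3 therefore gives $U_k+q\le(m+1)u_k(h)<H$ at these points.

By Lemma A.2(i), the process leaves $K$ within time $e^{v/\sigma}$, with energy below $v$. Hence it leaves through $|x_1|=R$. ∎

#### The last stage

**Lemma A.5.** *Suppose that $f^*\le\rho_k$. Put $\Gamma_k=u_k(f^*)$, and let $h_0<f^*$ and $0<\eta<\Gamma_k$. Start an $\varepsilon$-diffusion for $U_k$ in $W_{h_0}^k$.*

- *(i) W.h.p. all particles stay in $W$ up to time $e^{(\Gamma_k-\eta)/\sigma}$.*
- *(ii) If $f$ is a double well and $f^*<\rho_k$, then w.h.p. some particle enters $\{f<0\}$ by time $e^{(\Gamma_k+\eta)/\sigma}$. Until then, all values are at most $f^*+1$.*

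*Proof.* By Lemmas 2.2(i) and A.1(i), we may assume that the process starts arbitrarily close to $\bar x$.

(i) By Lemma 2.1(i), the set $K=\{\mathbf x\in W^k:U_k\le\Gamma_k-\eta/2\}$ is compact. By Lemma 2.1(ii), its only critical point is $\bar x$. Apply Lemma A.2(ii) with $H=\Gamma_k-\eta$ and tolerance $\eta/2$.

(ii) Choose $h$ with $f^*<h<\min(\rho_k,f^*+1)$. By Lemma 2.1(i), every configuration in $\{x_{\min},x^*\}^k$ with at least two particles at $x^*$ has energy above $\Gamma_k$. Choose $v>\Gamma_k$ below all these energies and below $u_k(h)$. Let

$$
K=\{0\le f(x_i)\le h\text{ for all }i,\ \ U_k\le v\}.
$$

By Lemma 2.1(i), no particle is at level $h$ in $K$. By Lemma 2.1(ii), the critical points in $K$ are $\bar x$ and the permutations of $z=(x^*,x_{\min},\dots,x_{\min})$.

Since $u_k'>0$ on $(-\infty,\rho_k)$, both descending lines from $x^*$ give gradient lines of $U_k$. One shows that $q(z)=0$. The other, with (6), shows that $Q(\bar x,z)=\Gamma_k$. So Lemma A.2(i) applies with $H=\Gamma_k$. The process leaves $K$ in the required time with energy below $v$, and hence by entering $\{f<0\}$. ∎

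This proof uses only Lemma 2.1(i), Lemma 2.1(ii) and the sign of $u_k'$. It therefore applies, with $\rho_k=\infty$, to any smooth symmetric function $G$ that has $G(0)=0$ and positive partial derivatives.

**Proof of Proposition 3.6.** Apply this observation to $G(s)=-\frac n\beta\log\big(\frac1n\sum_ie^{-\beta s_i}\big)$. The exponent is $G(f^*,0,\dots,0)$, which is at most $\frac n\beta\log\frac n{n-1}\le\frac{n}{(n-1)\beta}$. ∎

#### Lost particles do not return

We now consider the full system (1). Put $\Delta_i=f(x_i)-\min_jf(x_j)$. Since $w_i\le e^{-\beta\Delta_i}$, equation (4) gives

$$
0\le J_\beta-\min_jf(x_j)\le\frac n\beta,\qquad
|\partial_iG_n|\le ne^{-\beta\Delta_i}(1+n+\beta\Delta_i),\qquad
\sum_i\partial_iG_n=n. \tag{10}
$$

Let $\mathcal G=\{0\le\min_jf(x_j)\le f^*+1\}$. By (3) and (10), the drift is bounded on $\mathcal G$, so no explosion occurs there. Choose $\bar R\ge\max(R_0,1)$ such that $f(x)\ge f^*+2+(n+2)/\beta$ for $|x|\ge\bar R$.

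**Lemma A.6.** *Let $R\ge\bar R$ and $M>0$, and suppose that $|x_j(0)|\ge R+1$. W.h.p., $|x_j|$ does not reach $R$ by time $e^{M/\sigma}$ unless the swarm has first left $\mathcal G$.*

*Proof.* On $\mathcal G\cap\{|x_j|\ge R\}$, equations (4) and (10) give $\partial_jG_n\le-nw_j\le-e^{-\beta f(x_j)}$. By (3), the particle is pushed outward. Since $d\ge2$, the radius $r=|x_j|$ has drift at least $\lambda(r)+\sigma/r$. Here $\lambda\ge0$ is a nonzero continuous function, independent of $\sigma$ and supported in $[R+\frac12,R+1]$.

Put $\Lambda(r)=\int_R^r\lambda$ and $L=e^{(M+1)/\sigma}$, and define

$$
\psi(r)=\int_r^\infty\frac1s\exp\Big(-\frac{\Lambda(s)}\sigma-\frac sL\Big)ds. \tag{11}
$$

Then $-1\le\psi'<0$ and $\psi''=-\psi'\cdot(1/r+\lambda/\sigma+1/L)$. For $\sigma\le1$, the drift of $\psi(r_t)$ is therefore at most $1/L$. By optional stopping, the probability of a return is at most

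$$
\frac{\psi(R+1)+e^{-1/\sigma}}{\psi(R)}.
$$

The denominator is bounded below, because $\Lambda=0$ on $[R,R+\frac12]$. The numerator is exponentially small, because $\psi(R+1)\le e^{-\Lambda(R+1)/\sigma}(1+\log L)$. ∎

#### Proof of Theorems 3.1 and 3.5

We first check that Lemma A.4 applies to every $k$ with $\kappa<k\le n$.

For a double well, $m=0$ and $\ell=f^*>\rho_k$, so (9) holds. A bounded component of $\{f>0\}$ would contain a local maximum, and there is only one unbounded component because $d\ge2$. Hence $\{f>0\}$ is connected.

In Theorem 3.5, note that $y_2e^{-y_2}>e^{-y_2}=y_2-1$ and that $ye^{-y}$ decreases for $y>1$. So (5) forces $\ell>\rho_2$. Thus $\kappa=1$ and $\Gamma=nf^*$. For $k\ge2$,

$$
(m+1)u_k(\ell)<\frac{n(m+1)\ell e^{-\beta\ell}}{k-1}\le\frac{ne^{-y_2}}{\beta(k-1)}\le\frac{ne^{-y_k}}{\beta(k-1)}=b_k .
$$

In both cases, $b_k<n(f^*-1/\beta)\le\Gamma$ for all $k>\kappa$.

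*Choice of radii.* Fix $\eta\in(0,\Gamma)$ and put $R_\kappa=\bar R$. Given $R_k$, let $\varepsilon_k$ be an admissible perturbation size for Lemma A.5 if $k=\kappa$, and for Lemma A.4 with radius $R_k+1$ if $k>\kappa$. In these lemmas take $h_0=\rho_{k+1}$, or $h_0=0$ if $k=n$. This is allowed because $\rho_{k+1}<\min(\rho_k,f^*)$.

For $k<n$, choose $R_{k+1}\ge R_k$ so large that

$$
|\nabla_{x_1,\dots,x_k}U_n-\nabla U_k|\le\varepsilon_k
$$

whenever $|x_i|\le R_k+2$ for $i\le k$ and $|x_j|\ge R_{k+1}$ for $j>k$. Such a radius exists because the last $n-k$ particles enter only through $e^{-\beta f(x_j)}$ and $f(x_j)e^{-\beta f(x_j)}$, which vanish at infinity.

*The cascade.* Run stages $k=n,n-1,\dots,\kappa$, relabelling the particles after each one. Stage $k>\kappa$ ends when one of the $k$ remaining particles reaches radius $R_k+1$. Say that this particle *returns* if it later reaches radius $R_k$.

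Until the first return, the remaining particles in stage $k$ form an $\varepsilon_k$-diffusion for $U_k$. So w.h.p. they behave as in Lemmas A.4 and A.5 up to that time. In particular, the swarm stays in $\mathcal G$, and each stage starts in the required set. The total duration is at most $ne^{(\Gamma+\eta)/\sigma}$, where for the lower bound we stop the last stage after time $e^{(\Gamma-\eta)/\sigma}$.

Apply Lemma A.6 with $M=\Gamma+2\eta$ to each lost particle, from the time of its loss. It shows that w.h.p. no return occurs during the cascade.

Hence, w.h.p., $\kappa$ particles stay in $W$ throughout $[0,e^{(\Gamma-\eta)/\sigma}]$, and no particle enters $\{f<0\}$ in that period. This is the lower bound in both theorems.

If $f$ is a double well and $\beta f^*\notin\{y_2,\dots,y_n\}$, then $f^*<\rho_\kappa$. Lemma A.5(ii) then gives $\tau\le ne^{(\Gamma+\eta)/\sigma}$ w.h.p. Since $\eta$ is arbitrary, the proof is complete. ∎

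#### Proof of Theorem 3.4

It suffices to prove the bound along sequences $\sigma\to0$ for which $\beta=\beta(\sigma)$ converges to some $\bar\beta\in[0,\infty]$.

*Case $0<\bar\beta<\infty$.* Run the preceding proof with the energies $U_k$ of the parameter $\bar\beta$. The change of parameter adds a perturbation that tends to zero uniformly on compact sets. The radii and the function $\lambda$ can be chosen uniformly for $\beta$ near $\bar\beta$. The exponent is therefore at least $\Gamma(\bar\beta)\ge c_nf^*$.

*Case $\bar\beta=0$.* On compact sets the swarm is an $\varepsilon$-diffusion for $\sum_if(x_i)$, with $\varepsilon\to0$. The observation after Lemma A.5 gives an exponent of at least $f^*>c_nf^*$.

*Case $\bar\beta=\infty$.* We show that $n-1$ particles can be lost at an arbitrarily small exponential cost.

Fix a small $\delta>0$ and a unit vector $\nu\in\mathbb R^d$, and put $\boldsymbol\nu=(0,\nu,\dots,\nu)$. By (7), the event

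$$
\sup_{t\le\delta}|\sqrt{2\sigma}B_t-t\boldsymbol\nu|<\delta^2
$$

has probability at least $e^{-n\delta/\sigma}$ for small $\sigma$. By (10), the drift near $\bar x$ is at most $C|\mathbf x-\bar x|$, with $C$ independent of $\beta$. On this event, Grönwall's inequality shows that the swarm stays in $W^n$ and that $\mathbf x_\delta=\bar x+\delta\boldsymbol\nu+O(\delta^2)$.

Since $x_{\min}$ is non-degenerate, $\mathbf x_\delta$ then lies in a fixed compact subset of

$$
O'=\{x_1\in W,\ \ f(x_1)<\delta^3,\ \ f(x_j)>2\delta^3\text{ for }j\ge2\}.
$$

By (10), on bounded parts of $O'$ the swarm is an $\varepsilon$-diffusion for $V=nf(x_1)$, with $\varepsilon\to0$.

Choose $R\ge\max(R_0,1)$ with $f\ge f^*+1$ on $\{|x|\ge R\}$. The set $\{f>2\delta^3\}$ is connected by Lemma A.3. Let $x_1$ follow the flow, and move the other particles slowly through this set until $|x_j|>R+1$. This path stays in $O'$ and has arbitrarily small action. By Lemma A.1(ii), the swarm reaches such a configuration inside $O'$ with probability at least $e^{-\delta/\sigma}$.

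Restart the clock there. Fix a small $\eta>0$ and put $T=e^{(nf^*-\eta)/\sigma}$. Let $S$ be the first time that $x_1$ leaves $W$ or some $|x_j|$, $j\ge2$, equals $R$. Up to time $S$, (10) shows that $x_1$ is an $\varepsilon$-diffusion for $U_1=nf$ and that the other particles are pushed outward. By Lemma A.5(i), the probability that $x_1$ leaves $W$ by time $S\wedge T$ is exponentially small.

For the other particles, take $\psi$ from (11) with $\lambda=0$ and $M=nf^*$, and set

$$
\Pi_t=\prod_{j\ge2}\Big(1-\frac{\psi(|x_j(t)|)}{\psi(R)}\Big)\in[0,1].
$$

The Brownian motions are independent, so the drift of $\Pi$ is at least $-C/L$. Moreover $\psi(R)\le1+\log L$, and $\psi(R)-\psi(R+1)$ is bounded below. Hence $\Pi_0\ge(c\sigma)^{n-1}$.

Since $\Pi$ vanishes at a return, the probability of no return by time $S\wedge T$ is at least

$$
\mathbb E\,\Pi_{S\wedge T}\ge(c\sigma)^{n-1}-Ce^{-1/\sigma}.
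$$

It follows that $\mathbb P(S>T)\ge\sigma^n$ for small $\sigma$. Multiplying the three probabilities gives

$$
\mathbb E\tau\ \ge\ \sigma^n\exp\Big(\frac{nf^*-\eta-(n+1)\delta}{\sigma}\Big).
$$

As $\delta$ and $\eta$ are arbitrary, the exponent in this case is at least $nf^*>c_nf^*$. ∎
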